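# A Robust Iterative Likelihood Algorithm with an Optimal Number of Steps, with Application to Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimators known to be robust in general statistical models are defined by tournaments of tests or by min–max problems. Those in common use maximize a single criterion. We determine how many maximizations robustness requires. Suppose that an initial guess of the density is correct within a factor $e^B$ at most of the observations. We present an algorithm which maximizes $k$ bounded transforms of the log-likelihood in succession. Up to a universal constant, its squared Hellinger error is at most $B^{1/k}$ times the risk bound of $\rho$-estimators. This holds in every model of finite VC dimension, under misspecification and adversarial outliers, without smoothness, compactness or identifiability. We also prove that no procedure which reaches the model only through $k$ maximizations of additive criteria has a factor of smaller order than $B^{1/k}$. A number of steps of order $\log B$ is therefore necessary and sufficient. In regular, correctly specified models, the algorithm returns exactly the maximum likelihood estimator with probability tending to one.

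## Introduction

The EM algorithm replaces one difficult problem by a sequence of likelihood-type maximizations. Tseng (2004) analysed it as a proximal point method. Al Mohamad and Broniatowski (2016) extended that analysis in order to compute estimators more robust than the maximum likelihood estimator (MLE). Their objective is the dual estimate of a $\varphi$-divergence, due to Liese and Vajda (2006) and Broniatowski and Keziou (2009):

$$\hat D_\varphi(\phi)=\sup_{\alpha\in\Phi}\left\{\int\varphi'\Big(\frac{p_\phi}{p_\alpha}\Big)p_\phi\,dy-\frac1n\sum_{i=1}^n\varphi^{\#}\Big(\frac{p_\phi}{p_\alpha}\Big)(y_i)\right\},\tag{1}$$

where $\varphi^\#(t)=t\varphi'(t)-\varphi(t)$. They prove that limit points of their iteration are stationary. This gives neither a number of iterations nor a bound on the statistical error of the point reached. In their simulations the minimizer of (1) is as sensitive to outliers as the MLE. Two simpler estimators do better: the kernel-based version of (1) (Al Mohamad, 2015) and the minimum density power divergence estimator (MDPD) of Basu et al. (1998). Each is defined by one optimization.

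Robustness in general models has been obtained by other means, namely the tests of Birgé (2006) and the $\rho$-estimators of Baraud, Birgé and Sart (2017). In a model of VC dimension $d$, a $\rho$-estimator satisfies

$$h^2(P,P_{\hat\phi})\le C\left[\inf_\phi h^2(P,P_\phi)+\frac{d\log(en/d)+\xi}{n}\right]\tag{2}$$

with probability at least $1-e^{-\xi}$, whatever the true distribution $P$ (Baraud and Birgé, 2018). Here $h$ is the Hellinger distance.

Like the minimizer of (1), a $\rho$-estimator solves a min–max problem. Baraud and Chen (2024) search for it by repeated maximization, but to our knowledge no general convergence theorem is available for that search. Computable alternatives exist for low-dimensional parametric models (Sart, 2016), for finite lists of candidates (Acharya et al., 2018), and for particular classes of densities (Compton and Li, 2026).

We ask whether a short sequence of ordinary maximizations can deliver (2) in every model, and how short it can be. If the initial log-density is wrong by at most $B$, then **the best factor attainable in (2) with $k$ maximizations is of exact order $B^{1/k}$**, uniformly in $k$ and $B$. No fixed number of steps suffices. In particular, neither the MDPD nor the kernel-based estimator satisfies (2) with a universal constant. On the other hand, $\lceil\log B\rceil$ steps suffice, a number doubly logarithmic in the initial likelihood ratio. We count maximizations; each of them may still be a nonconvex problem.

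Section 1 describes the algorithm. Section 2 proves the upper bound and Section 3 the lower bound. Section 4 treats Gaussian mixtures, regular models, and models where the steps can be solved exactly.

## 1 A Description of the Algorithm

### 1.1 General Context and Notation

Let $(p_\phi)_{\phi\in\Phi}$ be finite-valued probability densities with respect to a $\sigma$-finite measure $dy$ on an arbitrary space. Let $P_\phi$ be the corresponding distributions. The observations are $y_1,\dots,y_n$, and $P_nf=\frac1n\sum_if(y_i)$.

We put $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$ and write TV for the total variation distance, so that $h^2\le\mathrm{TV}\le\sqrt2\,h$. We use the conventions $0/0=1$ and $a/0=\infty$ for $a>0$. The letter $C$ denotes universal constants.

The initial guess is any positive function $p_0$, such as a density of the model or the constant $1$. We write

$$v_i(\phi)=\log\frac{p_\phi(y_i)}{p_0(y_i)}\in[-\infty,\infty).$$

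### 1.2 Procedures Based on Successive Maximizations

An *additive criterion* is a function of the form

$$\phi\longmapsto\sum_{i=1}^ng_i\big(p_\phi(y_i)\big)+\int g\big(y,p_\phi(y)\big)\,dy,\tag{3}$$

where, for each $t>0$, $g_i(t)$ is finite and $g(\cdot,t)$ is locally integrable. No monotonicity or continuity is required.

**Definition 1.** A *$k$-step procedure* chooses $k$ additive criteria in succession. After each choice it receives a density maximizing that criterion over the model. In a finite model, ties are broken uniformly at random. Each choice may depend on the sample, on auxiliary randomness and on the densities already received, but not otherwise on the model. The procedure returns one of the $k$ densities.

The MLE, the MDPD and the kernel-based dual estimator are one-step procedures, even with a tuning parameter or a window computed from the sample. Each evaluation of (1) costs one maximization of the form (3).

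### 1.3 The New Recurrence

Fix an integer $k\ge1$, a range $B\ge1$ and a tolerance $\tau\ge0$. Define the *windows* $W_1\ge\dots\ge W_k$ by

$$\kappa=\frac{6B^{1/k}}k,\qquad W_k=128(1+\kappa),\qquad W_j=\lambda_jW_{j+1},\qquad\lambda_j=\max\{1,\kappa(k-j)\},$$

and put $S=\sum_{j=1}^k1/W_j$.

At step $j$, observation $i$ carries a function $N_{j,i}:\mathbb R\to\{0,1,2,\dots,\infty\}$. A large value of $N_{j,i}(s)$ means that the earlier fits speak against $s$ as the correct value of $v_i$. Initially $N_{1,i}=0$ on $[-W_1/2,W_1/2]$ and $N_{1,i}=\infty$ elsewhere. For $j=1,\dots,k$, perform the following two operations.

**Maximization.** Put

$$\ell_{j,i}(v)=\frac1{W_j}\int_{-\infty}^v2^{-N_{j,i}(s)}ds,\qquad L_j(\phi)=\frac1n\sum_{i=1}^n\ell_{j,i}\big(v_i(\phi)\big),\tag{4}$$

and choose $\phi^j$ such that $L_j(\phi^j)\ge\sup_\Phi L_j-\tau$.

**Update.** If $j<k$, put

$$N_{j+1,i}(s)=\Big(N_{j,i}(s)-1+\Big\lfloor8\lambda_j\big|\ell_{j,i}(s)-\ell_{j,i}(v_i(\phi^j))\big|\Big\rfloor\Big)_+.\tag{5}$$

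The output $\hat\phi$ is an iterate $\phi^j$ which minimizes $\sum_{l=1}^kh^2(P_{\phi^j},P_{\phi^l})/W_l$.

The first step maximizes a clipped log-likelihood ratio, a device that goes back to Huber (1965); see also Wong and Shen (1995). Later steps narrow the clipping separately at each observation. The term $-1$ in (5) lets an observation recover after a bad fit. Each $\ell_{j,i}$ is nondecreasing and piecewise linear, so (4) involves no kernel and no numerical integration.

The update adapts the multiplicative reweighting used in searching with unreliable answers (Horstein, 1963; Rivest et al., 1980). It has the form of the queueing recursion of Lindley (1952).

## 2 Some Convergence Properties of the Iterates

The statistical result uses two assumptions.

* **A1.** The subgraphs of the functions $p_\phi$ form a class of VC dimension at most $d$, where $1\le d\le n$.
* **A2.** The data are obtained from an i.i.d. sample $Y_1,\dots,Y_n$ of an arbitrary distribution $P$ by changing at most $m$ values, in any way.

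Suprema over $\Phi$ are assumed measurable. The first two propositions are deterministic and use neither assumption.

**Proposition 1.**

(a) $W_1\ge128B$ and $1/(256\kappa)\le S\le1/(64\kappa)$.

(b) For $1\le a<b\le k$, we have $\sum_{j=a+1}^b1/W_j\le(b-a)/(64\lambda_a)$.

(c) Each $\ell_{j,i}$ is $1/W_j$-Lipschitz and takes its values in $[0,1]$.

*Proof.* (a) Since $k!\ge(k/e)^k$,

$$W_1\ge128\,\kappa^k(k-1)!\ge128B\,(6/e)^k/k\ge128B.$$

At most $1+2/\kappa$ indices satisfy $k-j\le2/\kappa$, and each contributes at most $1/W_k$ to $S$. The other indices have $\lambda_j>2$, so together they contribute at most $1/W_k$. Hence $S\le(2+2/\kappa)/W_k=1/(64\kappa)$.

Conversely, $W_j=W_k$ whenever $k-j\le1/\kappa$. As $k\ge1/\kappa$, there are at least $\max(1,1/\kappa)\ge(1+\kappa)/(2\kappa)$ such indices. This gives the lower bound on $S$.

(b) The sequence $1/W_j$ is nondecreasing. Its mean over $a<j\le b$ is therefore at most its mean over $a<j\le k$. The latter is at most $\min\{1/W_k,\,S/(k-a)\}\le1/(64\lambda_a)$.

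(c) The Lipschitz property follows from $N_{j,i}\ge0$. Clearly $\int2^{-N_{1,i}}=W_1$. By (5) and the change of variable $z=\ell_{j,i}(s)-\ell_{j,i}(v_i(\phi^j))$,

$$\int2^{-N_{j+1,i}(s)}ds\le2W_j\int_{\mathbb R}2^{-\lfloor8\lambda_j|z|\rfloor}dz=\frac{W_j}{\lambda_j}=W_{j+1}.\qquad\square$$

The next inequality is the heart of the upper bound. It compares the adaptive criteria with the fixed functions

$$\chi_W(r)=\min\{(r-1)/W,\,1\},\qquad r\in[0,\infty].$$

For a reference parameter $\theta\in\Phi$, put

$$r_\phi=\sqrt{p_\phi/p_\theta},\qquad\beta(\theta)=\frac1n\#\{i:|v_i(\theta)|>B\}.$$

Thus $\beta(\theta)$ is the fraction of observations at which $p_0$ misses $p_\theta$ by more than a factor $e^B$.

**Proposition 2.** For every data set and every $\theta\in\Phi$,

$$\sum_{j=1}^kP_n\chi_{W_j}(r_{\phi^j})\ge-\frac{k\tau}2-S\beta(\theta).\tag{6}$$

*Proof.* Fix an observation and drop the index $i$. Write $v=v_i(\theta)$, $v^j=v_i(\phi^j)$ and $r^j=r_{\phi^j}(y_i)$. We shall prove

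$$\sum_{j=1}^k\big[\ell_j(v^j)-\ell_j(v)\big]\le2\sum_{j=1}^k\chi_{W_j}(r^j)+2S\,\mathbf 1\{|v|>B\}.\tag{7}$$

Averaging over $i$ then gives (6), because $L_j(\phi^j)-L_j(\theta)\ge-\tau$.

If $v=-\infty$, then (7) holds term by term: either $v^j=-\infty$ and $r^j=1$, or $\chi_{W_j}(r^j)=1$. Assume now that $v$ is finite, and define

$$M_j=\sup_{s\in[v-4,v]}N_j(s),\qquad\varepsilon_j=|\ell_j(v^j)-\ell_j(v)|,\qquad\bar\varepsilon_j=\varepsilon_j\mathbf 1\{\varepsilon_j\ge4/W_j\}.$$

*One step.* We first show that

$$\ell_j(v^j)-\ell_j(v)\le2\chi_{W_j}(r^j)-\frac{\bar\varepsilon_j}2+\frac2{W_j}\mathbf 1\{M_j\ge1\}.\tag{8}$$

Put $u=v^j-v$, $W=W_j$ and $\chi=\chi_W(e^{u/2})$.

If $u\ge0$, the left side equals $\varepsilon_j\le\min(u/W,1)\le2\chi$. If moreover $\bar\varepsilon_j>0$, then $u\ge4$. In that case $e^{u/2}-1\ge u$, so $2\chi\ge2\varepsilon_j$. This proves (8).

If $u<0$, the left side equals $-\varepsilon_j$, and $2\chi\ge\max(u,-2)/W$. There are three cases.

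* If $\varepsilon_j\ge4/W$, then $-\varepsilon_j\le-2/W-\varepsilon_j/2\le2\chi-\bar\varepsilon_j/2$.
* If $\varepsilon_j<4/W$ and $M_j=0$, then $\ell_j$ has slope $1/W$ on $[v-4,v]$. Hence $u>-4$ and $-\varepsilon_j=u/W\le2\chi$.
* If $\varepsilon_j<4/W$ and $M_j\ge1$, then $-\varepsilon_j\le0\le2\chi+2/W$.

So (8) always holds. Summing it proves (7) when $|v|>B$.

*Recovery.* Let $|v|\le B$. Then $M_1=0$ by Proposition 1(a). For $s\in[v-4,v]$ we have $|\ell_j(s)-\ell_j(v^j)|\le\varepsilon_j+4/W_j$. If $\varepsilon_j<4/W_j$, the integer part in (5) vanishes, since $64\lambda_j/W_j=64/W_{j+1}<1$. Otherwise it is at most $16\lambda_j\varepsilon_j$. Therefore

$$M_{j+1}\le(M_j-1+16\lambda_j\bar\varepsilon_j)_+.$$

Consider a maximal run $a+1,\dots,b$ of indices with $M_j\ge1$, so that $M_a=0$. Along the run the positive part can be omitted. Summing, and using that $\lambda_j$ is nonincreasing, we get $b-a\le16\lambda_a\sum_{j=a}^{b-1}\bar\varepsilon_j$. By Proposition 1(b),

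$$\sum_{j=a+1}^b\frac2{W_j}\le\frac12\sum_{j=a}^{b-1}\bar\varepsilon_j.$$

The ranges $a,\dots,b-1$ of different runs are disjoint. Hence the last two terms of (8) have a nonpositive sum over $j$, which proves (7). $\square$

Each term in (6) involves only one iterate. Reusing the same data at every step therefore has no statistical cost, and one uniform deviation bound is enough. It is of the kind used for $\rho$-estimators. For $\xi>0$, put

$$\delta=\frac{d\log(en/d)+\xi}n.$$

We use the following standard fact. Let $\mathcal F$ be a class of functions with values in $[-1,1]$ whose subgraphs have VC dimension at most $d\le n$, and let $\sigma^2\ge d/n$. With probability at least $1-e^{-\xi}$,

$$\sup_{f\in\mathcal F,\ Pf^2\le\sigma^2}\Big|\frac1n\sum_if(Y_i)-Pf\Big|\le C(\sigma\sqrt\delta+\delta).\tag{9}$$

This is the moment bound of Giné and Koltchinskii (2006, Theorem 3.1) combined with Talagrand's inequality (Bousquet, 2002).

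**Proposition 3.** Assume A1 and A2, and fix $\theta\in\Phi$. With probability at least $1-e^{-\xi}$, for all $\phi\in\Phi$ and $W\ge1$,

$$P_n\chi_W(r_\phi)\le-\frac{h^2(P_\phi,P_\theta)}{4W}+C\Big[h^2(P,P_\theta)+\delta+\frac mn\Big].$$

*Proof.* Put $f=\chi_W(r_\phi)$, $h_0=h(P,P_\theta)$ and $h_1=h(P_\phi,P_\theta)$. Then $|f|\le1$, $P_\theta f\le-h_1^2/W$ and $P_\theta f^2\le2h_1^2/W^2$.

Let $p$ and $q$ be densities of $P$ and $P_\theta$ with respect to a common measure. We have

$$p=q+2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2\le2q+2(\sqrt p-\sqrt q)^2.$$

With the Cauchy–Schwarz inequality, this gives

$$Pf\le-\frac{h_1^2}W+\frac{4h_0h_1}W+2h_0^2\le-\frac{h_1^2}{2W}+10h_0^2,\qquad Pf^2\le\frac{4h_1^2}W+4h_0^2.\tag{10}$$

For fixed $W$ and $y$, the value $f(y)$ is a nondecreasing function of $p_\phi(y)$. Such pointwise transformations do not increase the VC dimension of the subgraphs, so (9) applies.

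Let $W^\star$ be the smallest power of two with $W^\star\ge n/d$. Apply (9) with $W$ and $n\sigma^2/d$ ranging over the powers of two in $[1,W^\star]$. There are at most $(2+\log_2(n/d))^2$ pairs, so the union bound only changes $C$. On the resulting event, for these $W$ and all $\phi$,

$$P_nf\le Pf+\frac{Pf^2}{16}+C\delta+\frac{2m}n.$$

Together with (10), this is the claim for these values of $W$.

For any other $W\le W^\star$, use $\chi_W\le(W'/W)\chi_{W'}$, where $W'\in[W,2W)$ is a power of two. For $W>W^\star$, use $\chi_W\le\chi_{W^\star}+1/W^\star$ and $1/W^\star\le\delta$. $\square$

**Theorem 1.** Assume A1 and A2. For all $k\ge1$, $B\ge1$ and $\theta\in\Phi$, with probability at least $1-e^{-\xi}$,

$$h^2(P,P_{\hat\phi})\le CB^{1/k}\left[h^2(P,P_\theta)+\frac{d\log(en/d)+\xi+m}n+\tau\right]+C\beta(\theta).\tag{11}$$

In particular, the factor is universal as soon as $k\ge\log B$.

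*Proof.* The numbers $w_j=1/(SW_j)$ sum to one. Put $H^2=\sum_jw_jh^2(P_{\phi^j},P_\theta)$. Propositions 2 and 3 give

$$\frac{H^2}4\le\frac{Ck}S\Big[h^2(P,P_\theta)+\delta+\frac mn+\tau\Big]+\beta(\theta).$$

By Proposition 1(a), $k/S\le1536B^{1/k}$.

Some iterate satisfies $h(P_{\phi^j},P_\theta)\le H$. By Minkowski's inequality, it also satisfies $\sum_lw_lh^2(P_{\phi^j},P_{\phi^l})\le4H^2$. The same bound holds for $\hat\phi$ by its definition. A second use of Minkowski's inequality gives $h(P_{\hat\phi},P_\theta)\le3H$, and (11) follows from the triangle inequality. $\square$

**Remark 1.** The proof uses only $L_j(\phi^j)\ge L_j(\theta)-\tau$, so a step need only do as well as the reference parameter. Moreover, $w_k\ge1/4$ when $k\le6B^{1/k}$. In that range the last iterate $\phi^k$ itself satisfies (11).

## 3 Optimality of the Number of Steps

The lower bound allows all additive criteria, including those with an integral term.

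**Theorem 2.** Let $k\ge1$ and $B^{1/k}\ge900$. There is an integer $K=K(k,B)$ with the following property. For every $n$ and every $k$-step procedure, there exist a model of $K$ densities on $[0,1]$ with values in $[e^{-B},e^B]$ and a distribution $P$ such that:

(a) $\min_\phi\mathrm{TV}(P,P_\phi)\le60B^{-1/k}$;

(b) on an i.i.d. $n$-sample from $P$, with probability at least $2/3$, all $k$ densities received by the procedure are at total variation distance at least $3/4$ from $P$.

We construct $k$ bad densities and one good density. Given the first $j-1$ of them, an additive criterion will be unable to favour any later one over the $j$-th. We then add many perturbed copies of the $j$-th density, so that no later density is selected at step $j$. The structure is hidden at a fine scale, as in the lower bounds of Bousquet, Kane and Moran (2019).

### 3.1 A Chain of Densities

Call a finite measure on vectors $(V_1,\dots,V_{k+1})$ *c.i.d.* if, for each $j$, the image measure of $(V_1,\dots,V_{j-1},V_l)$ is the same for all $l\ge j$. This is the notion of conditional identity in distribution of Berti, Pratelli and Rigo (2004). It is preserved by positive linear combinations and by exchanging the last two coordinates.

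**Proposition 4.** For every integer $x\ge100$, there are a finite set $\Omega$ and probability vectors $f_1,\dots,f_{k+1},p$ on $\Omega$ such that:

(a) $(f_1(\omega),\dots,f_{k+1}(\omega))$ is c.i.d. both when $\omega$ is uniform and when $\omega$ has law $p$;

(b) the numbers $f_j(\omega)$ are positive, and their ratios are at most $\exp((9x)^k)$;

(c) $\mathrm{TV}(p,f_{k+1})\le4/x$, and $\mathrm{TV}(p,f_j)\ge0.77$ for $j\le k$.

*Proof.* *A c.i.d. sequence.* Let $t=(t_1,\dots,t_{k+1})$ be uniform among the nonnegative integer vectors with sum $(x-1)k$. There are $\binom{xk}k\le(ex)^k$ such vectors, and each coordinate vanishes with probability $1/x$. Let $\mathcal C$ be the set of nonnegative integer vectors of length $k+1$ with sum $(x-1)k-1$.

Obtain $t^{(j)}$ from $t$ by keeping $t_1,\dots,t_j$ and redrawing the other coordinates from their conditional law, independently for each $j$. Note that $t^{(k)}=t^{(k+1)}=t$. If $t_j\ge1$, let $Z_j\in\mathcal C$ be $t^{(j)}$ with its $j$-th coordinate lowered by one. If $t_j=0$, let $Z_j$ be an extra symbol $\bot$.

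Condition on $t^{(1)},\dots,t^{(j-1)}$. For $l\ge j$, the vector $t^{(l)}$ is then uniform among the vectors with sum $(x-1)k$ that begin with $t_1,\dots,t_{j-1}$. Lowering coordinate $l$ maps those with a positive $l$-th coordinate bijectively onto the elements of $\mathcal C$ with the same beginning. The conditional law of $Z_l$ is thus independent of $l$, and $(Z_j)$ is c.i.d.

*The values.* List $\mathcal C$ in lexicographic order. Put $\Gamma=2^kx$ and $F(\bot)=1$, and let $F=\Gamma$ at the first element of $\mathcal C$. From one element to the next, multiply $F$ by $9$ if the first $k-1$ coordinates are unchanged, and by $\Gamma$ otherwise. These coordinates take at most $\binom{xk-1}{k-1}=\binom{xk}k/x$ values. Hence

$$\log\max F\le(ex)^k\Big(\log9+\frac{\log\Gamma}x\Big)\le3k(ex)^k\le(9x)^k.\tag{12}$$

Let $V_j=F(Z_j)$, and let $\Pi_0$ be the law of $V$. The event

$$E=\{V_k>1,\ V_{k+1}>1\}=\{t_k\ge1,\ t_{k+1}\ge1\}$$

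has probability at least $1-2/x$. On $E$, the vector $Z_k$ immediately precedes $Z_{k+1}$ and shares its first $k-1$ coordinates. For $j<k$, either $Z_j=\bot$, or $Z_j$ precedes $Z_{k+1}$ and differs from it in coordinate $j$. Thus, on $E$,

$$V_k=V_{k+1}/9,\qquad V_j\le V_{k+1}/\Gamma\quad(j<k).\tag{13}$$

*Two c.i.d. measures.* For $1\le j<l\le k+1$, define

$$\sigma_{jl}(V)=(V_1,\dots,V_{j-1},V_l,V_j,\dots,V_j).$$

The map $\sigma=\sigma_{k,k+1}$ exchanges the last two coordinates. So $\Pi=(9\Pi_0+\sigma_*\Pi_0)/10$ is c.i.d., where $\sigma_*$ denotes the image measure.

Put $c_l=2^{k-l}$ for $l\le k$ and $c_{k+1}=1$, so that $\sum_{l>j}c_l=c_j$ for $j\le k$. Define

$$\nu_0=\frac{\mathbf 1_E}{V_{k+1}}\,\Pi_0,\qquad\nu=\nu_0+\sum_{j<l}c_l\,(\sigma_{jl})_*\nu_0+\frac{\Pi}{x\max F}.$$

We check that $\nu$ is c.i.d. Fix $a\le b$, and consider the image under the first $a-1$ coordinates together with coordinate $b$. The last term, and each term with $j<a$, has an image independent of $b$.

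The other terms leave the first $a-1$ coordinates unchanged and place some $V_s$, with $s\ge a$, in position $b$. The total coefficient of a given $s$ is:

* $\sum_{l>s}c_l=c_s$ if $s<b$, from the terms with $j=s$;
* $1+\sum_{b<j\le k}c_j=c_s$ if $s=b$, from $\nu_0$ and the terms with $j>b$;
* $c_s$ if $s>b$, from the term $(j,l)=(b,s)$.

These coefficients do not depend on $b$, so $\nu$ is c.i.d.

*The distances.*The measures $V_j\nu$ all have the same mass. Let $Q_j$ be their normalizations. By (13),

$$V_{k+1}\nu=\mathbf 1_E\Pi_0+\tfrac19\,\sigma_*(\mathbf 1_E\Pi_0)+\nu',$$

where $\nu'\ge0$ has mass at most $\sum_{j<k}c_j/\Gamma+1/x\le2/x$. So $\frac9{10}V_{k+1}\nu$ is within $4/x$ of $\Pi$ in $L^1$ norm. Normalizing at most doubles this distance, whence $\mathrm{TV}(\Pi,Q_{k+1})\le4/x$.

For $j\le k$, the set $\{V_j\le V_{k+1}/9\}$ has $Q_j$-probability at most $1/9$. Its $\Pi$-probability is at least $0.9(1-2/x)$. Hence $\mathrm{TV}(\Pi,Q_j)\ge0.77$.

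Finally, $\nu$ has finite support and rational weights, and it dominates $\Pi$. Let $\Omega$ contain each vector of its support with multiplicity proportional to its weight. Obtain $f_j$ and $p$ by spreading $Q_j$ and $\Pi$ evenly over these repetitions. Then $f_j$ is proportional to $V_j$, with a constant independent of $j$. Properties (a) and (c) follow from the above, and (b) follows from (12). $\square$

### 3.2 The Best of Many Perturbed Copies

Let $\mathcal R$ be a finite set and $\alpha\in(0,1)$. A *copy* of $X\in\mathcal R^J$ is obtained by replacing each coordinate, independently with probability $\alpha$, by a uniform element of $\mathcal R$. Different copies use independent randomness.

**Proposition 5.** For every $\gamma>0$ there is an integer $K_0$, depending only on $|\mathcal R|$, $\alpha$ and $\gamma$, with the following property. Let $(X_z,X'_z)_{z\le J}$ be independent pairs such that $X_z$ and $X'_z$ have the same law for each $z$. Let $U'$ be a copy of $X'$, and let $U^1,\dots,U^{K_0}$ be copies of $X$. Let $G(u)=\sum_zG_z(u_z)$ be any real additive function. If a maximizer of $G$ is selected among these $K_0+1$ copies, with ties broken uniformly, then $U'$ is selected with probability at most $\gamma$.

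*Proof.* Put $a=\alpha/|\mathcal R|$. Given the original vector, each coordinate of a copy takes each value with probability at least $a$. Normalize so that $\max G_z=0$, and put $o_z=-\min G_z$. Fix an integer $M\ge4/(a^2\gamma)$.

We claim that, outside an event of probability at most $\gamma/2$,

$$\Pr\big(G(U^1)\ge G(U')\mid X,U'\big)\ge b:=\tfrac14e^{-M/a}.\tag{14}$$

If at most $M$ of the $o_z$ are nonzero, then $G(U^1)=0$ with conditional probability at least $a^M\ge b$.

Otherwise, choose $w>0$ such that the numbers $\rho_z=\min(1,o_z/w)$ satisfy $\sum_z\rho_z^2=M$. Form $\tilde U$ from $U^1$ by replacing coordinate $z$, independently with probability $\rho_z$, by a fixed maximizer of $G_z$. The variables

$$\Delta_z=\min\{G_z(\tilde U_z)-G_z(U'_z),\,w\}$$

are independent. They satisfy $|\Delta_z|\le w\rho_z$ and $\mathbb E\Delta_z\ge aw\rho_z^2$, for the following reasons.

* If $o_z\le w$, there is no truncation. Equality of the marginal laws gives $\mathbb E\Delta_z=-\rho_z\mathbb EG_z(U'_z)\ge a\rho_zo_z$.
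* If $o_z>w$, then $\Delta_z=\min\{-G_z(U'_z),w\}\ge0$. It equals $w$ with probability at least $a$.

Chebyshev's inequality gives $\Pr(G(\tilde U)<G(U'))\le1/(a^2M)\le\gamma/4$. By Markov's inequality,

$$\Pr\big(G(\tilde U)\ge G(U')\mid X,U'\big)\ge\tfrac12$$

outside an event of probability at most $\gamma/2$.

Given $(X,U')$, the likelihood ratio of $\tilde U$ with respect to $U^1$ has second moment at most $\prod_z(1+\rho_z^2/a)\le e^{M/a}$. The Cauchy–Schwarz inequality now yields (14).

Where (14) holds, the number of copies $U^l$ scoring at least $G(U')$ conditionally dominates a binomial variable $T$ with parameters $K_0$ and $b$. So $U'$ is selected with conditional probability at most $\mathbb E[1/(1+T)]\le1/(K_0b)$. Take $K_0\ge2/(b\gamma)$. $\square$

### 3.3 Proof of Theorem 2

Take $x=\lfloor B^{1/k}/9\rfloor$ in Proposition 4. Then $x\ge100$ and $x\ge B^{1/k}/10$. The $f_j$ are rearrangements of one another. Let $\mathcal R$ be the set of all their rearrangements, and take $\alpha=1/x$.

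*A random model.* Divide $[0,1]$ into $J$ equal blocks, and each block into equal cells indexed by $\Omega$. A sequence of $J$ probability vectors on $\Omega$ defines a step density giving mass $1/J$ to each block.

Draw independent uniform permutations $\pi_1,\dots,\pi_J$ of $\Omega$. Let $P$ correspond to $(p\circ\pi_z)_z$, and put $X^j=(f_j\circ\pi_z)_z\in\mathcal R^J$.

The model consists of $K_j$ copies of $X^j$, said to be of *type $j$*, for $j=1,\dots,k+1$. We take $K_{k+1}=1$. Going downwards, $K_j$ is the integer of Proposition 5 for

$$\gamma_j=\Big(10k\sum_{l>j}K_l\Big)^{-1}.$$

The size $K=\sum_jK_j$ depends neither on $n$ nor on $J$. By Proposition 4(b), all these densities lie between $e^{-B}$ and $e^B$.

Take $J$ so large that each of the following events has probability at least $0.9$:

1. In every copy, at most a fraction $2/x$ of the blocks have been replaced.
2. The observations fall into distinct blocks.

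On the first event, the copy of type $k+1$ is within $6/x\le60B^{-1/k}$ of $P$ in total variation. Every other copy is at distance at least $0.77-2/x\ge3/4$.

*A restricted run.* Implement the tie-breaking by independent uniform priorities, drawn afresh at each step. Alongside the true run of the procedure, consider a restricted run in which step $j$ maximizes over types $1,\dots,j$ only.

Let $\mathcal H_j$ be generated by the sample, the auxiliary randomness, the earlier priorities, the vectors $X^1,\dots,X^{j-1}$ and their copies. The $j$-th criterion of the restricted run is $\mathcal H_j$-measurable. By (3), it is a sum of functions of the individual blocks.

Fix $l>j$ and suppose that the second event holds. We claim that, given $\mathcal H_j$, the pairs $(X^j_z,X^l_z)$ are independent and that the two members of each pair have the same law.

The indices of the occupied blocks are independent of the permutations. So are the positions of the observations within their cells and the randomness used in the copies. Given those indices, the blocks are independent, each with its permutation and its observed cell, if any. We condition on each block separately, so this independence is preserved.

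For equality of the laws, consider the array $(f_1,\dots,f_{j-1},f_l)\circ\pi_z$ for $l\ge j$. It is an arrangement of a multiset which does not depend on $l$, by Proposition 4(a) for the uniform law. In an empty block the arrangement is uniform, which settles that case.

In an occupied block, the joint law of the array and the observed cell is invariant under permutations of $\Omega$. It is therefore determined by the law of the entry at the observed cell. This is the law of $(f_1,\dots,f_{j-1},f_l)$ under $p$, which again does not depend on $l$. The claim follows.

*Comparison of the runs.* By Proposition 5, a given copy of type $l>j$ wins the unrestricted maximization of this criterion with conditional probability at most $\gamma_j$. The two runs can first differ only when such a copy wins. Summing over copies and steps, the probability that the second event holds and the runs differ is at most $0.1$.

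Hence, with probability at least $0.7$, the first event holds and the true run receives only densities of types at most $k$. By averaging, some realization of the model and of $P$ satisfies the first event and gives this outcome with conditional probability at least $0.7$. $\square$

**Corollary 1.** Let $C_k(B)$ be the infimum of the numbers $c$ for which some $k$-step procedure guarantees

$$h^2(P,P_{\hat\phi})\le c\min_\phi h^2(P,P_\phi)+\eta_n(|\Phi|)$$

with probability at least $1/2$. The guarantee must hold for every $P$ and every finite model on $[0,1]$ with $|\log p_\phi|\le B$, with some remainder satisfying $\eta_n(K)\to0$ for each $K$. Then, for all $k\ge1$ and $B\ge1$,

$$\frac{B^{1/k}}{900}\le C_k(B)\le CB^{1/k}.$$

*Proof.* For the upper bound, apply Theorem 1 with $p_0=1$, $\tau=m=\beta(\theta)=0$ and $d\le\max(1,\log_2|\Phi|)$.

If $B^{1/k}\ge900$, Theorem 2 gives $h^2(P,P_{\hat\phi})\ge9/32$ with probability at least $2/3$, while $\min_\phi h^2(P,P_\phi)\le60B^{-1/k}$. Let $n\to\infty$. If $B^{1/k}<900$, a model with one element shows that $C_k(B)\ge1$. $\square$

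**Remark 2.** The models of Theorem 2 are irregular and depend on $n$. The theorem does not contradict the robustness of the MDPD or of the kernel-based estimator in a fixed smooth model. Nor does it restrict algorithms which exploit the structure of a particular model.

## 4 Case Studies

### 4.1 Gaussian mixtures with unknown covariances

Let the model contain all mixtures of $s$ nondegenerate Gaussian densities on $\mathbb R^D$. For $s\ge2$ its likelihood is unbounded. Its VC dimension $d$ is bounded by a polynomial in $s$ and $D$ (Karpinski and Macintyre, 1997). Suppose that $n\ge d$. For some $R\ge1$, take

$$p_0=1,\qquad\tau=1/n,\qquad B=D\log(6R)+\log(sn^2).$$

Let $\theta$ be any mixture whose covariance eigenvalues lie in $[R^{-2},R^2]$. Then $p_\theta\le e^B$ and $\int\sqrt{p_\theta}\le\sqrt s\,(6R)^{D/2}$. The set $A=\{|\log p_\theta|>B\}$ therefore satisfies

$$P_\theta(A)\le e^{-B/2}\int\sqrt{p_\theta}\le\frac1n,\qquad P(A)\le\frac2n+4h^2(P,P_\theta).$$

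By Bernstein's inequality, $\beta(\theta)\le2P(A)+(C\xi+m)/n$ with probability at least $1-e^{-\xi}$.

**Conclusion 1.** Under A2, after $k=\lceil\log B\rceil$ maximizations, for each such $\theta$,

$$h^2(P,P_{\hat\phi})\le C\left[h^2(P,P_\theta)+\frac{d\log(en/d)+\xi+m}n\right]$$

with probability at least $1-2e^{-\xi}$.

The constant does not depend on the dimension. No condition is placed on the weights, the means or the separation of the components, and the maximizations need no constraint on the covariances.

### 4.2 Regular models and the MLE

For minimum dual divergence estimators, coincidence with the MLE was shown by Broniatowski (2014) in exponential families. Baraud, Birgé and Sart (2017) obtained a related result for $\rho$-estimators. Here it follows from Proposition 2.

Let the data be i.i.d. from $P_{\phi^T}$, where $\phi^T$ is interior to a compact Euclidean parameter set $\Phi$. Assume the following.

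* The model is identifiable. The density $p_\phi(y)$ is positive, continuous in $\phi$, and twice continuously differentiable on a closed ball $U$ centred at $\phi^T$.
* The functions $\sup_{\phi\in\Phi,\theta\in U}\sqrt{p_\phi/p_\theta}$ and $\sup_{\phi,\theta\in U}\|\nabla_\phi^2\sqrt{p_\phi/p_\theta}\|$ are $P_{\phi^T}$-integrable.
* We have $\int\nabla^2p_{\phi^T}\,dy=0$, and the Fisher information $I$ is finite and positive definite.

**Proposition 6.** Let $\tilde\phi$ be the MLE and take $\tau=0$. With probability tending to one, $\phi^1=\dots=\phi^k=\tilde\phi$ for every $k$ and every $B\ge\max(1,\max_i|v_i(\tilde\phi)|)$.

*Proof.* Put $A_n(\phi,\theta)=P_n\sqrt{p_\phi/p_\theta}$. By the uniform law of large numbers, $A_n$ converges uniformly on $\Phi\times U$ to a continuous limit. The same holds for its Hessian in $\phi$ on $U\times U$. At $\theta=\phi^T$ the limit is $1-h^2(P_\phi,P_{\phi^T})$. The limiting Hessian at $(\phi^T,\phi^T)$ is $-I/4$.

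Jensen's inequality gives $A_n(\tilde\phi,\phi^T)\ge1$, so $\tilde\phi$ is consistent. Hence, with probability tending to one, $A_n(\cdot,\tilde\phi)$ is strictly concave on a fixed small ball containing $\tilde\phi$ in its interior, and is less than one outside that ball. At $\tilde\phi$ its value is one and its gradient vanishes, by the likelihood equation. Thus $A_n(\phi,\tilde\phi)<1$ for all $\phi\ne\tilde\phi$.

Proposition 2 with $\theta=\tilde\phi$ gives $\sum_j(A_n(\phi^j,\tilde\phi)-1)/W_j\ge0$. Every iterate therefore equals $\tilde\phi$. $\square$

Consider the two-component mixture with unit variances studied by Al Mohamad and Broniatowski (2016). Take the proportion in $[\eta,1-\eta]$ and the ordered means in a compact interval, with an interior true parameter. If $p_0$ belongs to the model, then $\sup_\phi|v_i(\phi)|=O(1+|y_i|)$. So $B=\log n$ is large enough with probability tending to one.

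**Conclusion 2.** In this mixture, $\lceil\log\log n\rceil$ steps give (11) with a universal factor. When the model is correct, they return the MLE with probability tending to one, so no asymptotic efficiency is lost.

### 4.3 Models in which each step can be solved exactly

In a finite model, a step is one pass through the candidates. Thus $\lceil\log B\rceil$ deterministic passes replace the comparison of all pairs.

Additivity also helps in exponentially large models. Consider histograms on the grid $\{1,\dots,T\}^D$ with at most $s$ boxes, obtained by recursive axis-parallel cuts, and with box masses that are multiples of $1/n$. Criterion (4) is a sum over the boxes. Dynamic programming over triples consisting of a box, a number of pieces and a mass maximizes it in time polynomial in $T^D$, $s$ and $n$. With $p_0=1$, the range $B=\log(nT^D)$ covers all positive values of the densities.

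## 5 Conclusions and Perspectives

The robustness guarantee of $\rho$-estimators can be reached by a short sequence of bounded likelihood maximizations. With $k$ steps the optimal factor is of order $B^{1/k}$. Kernels, integral terms and other choices of divergence cannot improve this order within the class of Definition 1.

The numerical constants have not been optimized, and no simulations are reported. It remains to find for which mixture models a few EM-type iterations meet the weak requirement of Remark 1, so that the global maximization in each step can be avoided.
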